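# Spectral trajectories of Bernoulli matrices: the resolution limit of Dyson's Brownian motion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the eigenvalues of an $N\times N$ real symmetric Bernoulli matrix, whose signs are flipped one at a time, can follow Dyson's Brownian motion started from the same spectrum. The initial matrix is uniformly random and the level spacing is of order $1/N$. Over $T\ge N$ steps, with high probability, no sequence of flips keeps the whole spectrum within an average distance $1/(20N\sqrt{\log N})$ of the Dyson trajectory. For $n\ge25\log N$ prescribed eigenvalues, with labels outside an exceptional set of size $o(N)$, the bound is $\frac1{20}N^{-3/2}\sqrt{n/\log N}$. Conversely, for $T$ of order $N$, we couple the random walk to Dyson's process with a root mean square error of $N^{-1}(\log N)^{-1/2+o(1)}$ over the whole spectrum. On this time scale Dyson's model is therefore accurate below the level spacing, but only by a factor $(\log N)^{1/2+o(1)}$.

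## 1. Introduction

In 1962 Dyson observed that when the entries of a symmetric matrix diffuse independently, its eigenvalues perform a diffusion of their own [1]. This process has become a principal tool for proving that the local statistics of Wigner matrices agree with those of the Gaussian ensembles (see e.g. [2, 3]). In such proofs the Gaussian motion is imposed on the matrix.

Joyner and Smilansky [4] proposed that it should also emerge unaided when the signs of a Bernoulli matrix are flipped at random (see also [5]). They derived Dyson's Fokker–Planck equation, non-rigorously, for observables of $N^\gamma$ eigenvalues with resolution $N^{-1-\alpha}$. For a time window of $N^c$ steps their error estimate is $N^{-(1-2\alpha-\gamma-c)}$. They therefore require $2\alpha+\gamma<1$, which excludes the whole spectrum. It is natural to ask whether this restriction belongs to their expansion or to the walk itself.

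We study this question for trajectories, and obtain two results.

1. Following $N^\gamma$ eigenvalues with accuracy $N^{-1-\alpha}$, for at least $N$ steps, requires $2\alpha+\gamma\le1$. This holds for the whole spectrum, and for any prescribed labels outside a set of size $o(N)$. The reason is entropic: a flip supplies only about $2\log N$ units of information.
2. At the endpoint $\gamma=1$ the logarithm decides the outcome. Over order $N$ steps, the time in which an eigenvalue moves by a level spacing, the best root mean square error of any coupling is $N^{-1}(\log N)^{-1/2+o(1)}$.

The second result makes the proposal of [4] rigorous on this time scale, for the whole spectrum in mean square.

Earlier rigorous comparisons are of a different kind. Bourgade [3] couples two Dyson motions to one another. Zhang [6] compares statistics at a single time down to the scale $N^{-3/2+\varepsilon}$, for entries supported on sufficiently many points. The dynamical universality of Kawamoto and Osada [7] concerns diffusions of log-gases. We know of no earlier bound, in either direction, for the trajectories of the sign-flip walk.

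Our lower bound is a counting argument in the spirit of rate–distortion theory for the Wiener process [8]. For the upper bound, the closest work is Zhai's high-dimensional central limit theorem [9]. From it we take the idea of hiding one step in Gaussian noise and applying Talagrand's inequality. Zhai's lemma needs a noise variance exceeding the squared length of a step, which here means noise as large as the level spacing. We gain a factor $\log N$ in the variance by proving that the spectral displacements caused by different off-diagonal flips are nearly orthogonal. The noise is then carried from step to step, in a manner related to the intertwinings of Diaconis and Fill [10].

Section 2 defines the processes and states the results. The lower bound is short, and we give it first, in Section 3. The coupling occupies Section 4, and Section 5 lists what remains open. Estimates on gaps and eigenvectors are deferred to two appendices.

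## 2. Random walks on Bernoulli matrices

Put $E_{pq}=|p\rangle\langle q|+|q\rangle\langle p|$ for $p<q$, and $E_{pp}=\sqrt2\,|p\rangle\langle p|$. The real symmetric ensemble of [4] consists of the matrices
$$B=N^{-1/2}\sum_e\chi_eE_e,\qquad \chi_e=\pm1,$$
where $e$ runs over the $d=N(N+1)/2$ pairs $p\le q$. There are $m=d+1$ *moves*: flipping one sign, or the idle move $e=0$, for which $E_0=0$. The walk starts from a uniform $B_0$ and makes independent uniform moves.

Let $\lambda(B)$ be the vector of eigenvalues in increasing order. With time counted in steps, Dyson's process is
$$dx_\nu=\kappa\,dw_\nu+\frac1m\Big(\frac4N\sum_{\mu\ne\nu}\frac1{x_\nu-x_\mu}-2x_\nu\Big)dt,\qquad \kappa^2=\frac8{Nm},\qquad x(0)=\lambda(B_0).\tag{1}$$
These are the coefficients of [4], with time unit $m$ in place of $d$. Equation (1) has a unique strong solution, without collisions for $t>0$ [11, 12]. Throughout, $w$ is a standard Brownian motion in $\mathbb R^N$ independent of $B_0$. A *coupling* may correlate $w$ with the moves in any way.

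### 2.1. Main results

**Theorem 1.** *Let $T=T(N)\ge N$. There is a deterministic set $\mathcal G$ of $N-o(N)$ labels with the following property. Let $\Gamma$ be either $\{1,\dots,N\}$ or a deterministic subset of $\mathcal G$, with $n=|\Gamma|\ge25\log N$. Then, with probability $1-o(1)$, every sequence $B_1,\dots,B_T$ obtained from $B_0$ by successive moves satisfies*
$$\frac1{nT}\sum_{j=1}^T\sum_{\nu\in\Gamma}|\lambda_\nu(B_j)-x_\nu(j)|\ \ge\ \frac1{20}\,N^{-3/2}\sqrt{\frac n{\log N}}.$$

The sequence may be chosen with knowledge of the entire path of $x$, so the bound applies to every coupling.

**Theorem 2.** *For large $N$ there is a coupling of the walk with (1) such that, for every $\varepsilon>0$ and $T\ge N$,*
$$\max_{j\le T}\ \frac1N\sum_\nu\mathbb E\,|\lambda_\nu(B_j)-x_\nu(j)|^2\le C_\varepsilon\,\frac T{N^3}\,(\log N)^{-1+\varepsilon}.$$

Taking $n=N$ in Theorem 1 gives the following.

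**Corollary.** *For fixed $K\ge1$ and $T=\lceil KN\rceil$,*
$$\inf_{\rm couplings}\Big(\frac1{NT}\sum_{j=1}^T\sum_\nu\mathbb E\,|\lambda_\nu(B_j)-x_\nu(j)|^2\Big)^{1/2}=\frac{(\log N)^{-1/2+o(1)}}N.$$

### 2.2. Rescaling and moments

From now on we divide all eigenvalues by $\kappa\sim4N^{-3/2}$, keeping the names $\lambda$ and $x$. A step then has unit variance, and the level spacing is of order $\sqrt N$. Equation (1) becomes
$$dx=dw+b(x)\,dt,\qquad b_\nu(x)=\frac12\sum_{\mu\ne\nu}\frac1{x_\nu-x_\mu}-\frac2mx_\nu .$$
The move $e$ adds $\delta_e=-\sqrt{m/2}\,\chi_eE_e$ to the matrix $H=B/\kappa$. Fix an eigenbasis $(u_\nu)$ for each $H$ and write
$$\delta_e^{\nu\mu}=\langle u_\nu,\delta_eu_\mu\rangle,\qquad v_e=(\delta_e^{\nu\nu})_{\nu\le N}.$$
For symmetric $M,M'$ we have $\sum_e\operatorname{Tr}(ME_e)\operatorname{Tr}(M'E_e)=2\operatorname{Tr}MM'$. Averaging over a uniform move therefore gives
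$$\mathbb E_ev_e=-\tfrac2m\lambda,\qquad \mathbb E_ev_ev_e^{\mathsf T}=I,\qquad \mathbb E_e(\delta_e^{\nu\mu})^2=\tfrac12\quad(\nu\ne\mu).\tag{2}$$
By Dyson's theorem, $x(t)$ has the law of the spectrum of
$$e^{-2t/m}H_0+\sqrt{1-e^{-4t/m}}\ \sqrt{m/8}\ \sum_eg_eE_e,\tag{3}$$
where the $g_e$ are independent standard Gaussians.

### 2.3. Spectral estimates

Let $\varphi=\exp(C_0(\log\log N)^2)$, with $C_0$ large. We write $a\lesssim b$ for $|a|\le\varphi^Cb$. The absolute constants $C,c>0$ may change from line to line, and $N$ is large.

An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We discard such failures from expectations when the integrand has a polynomially bounded second moment.

Let $\bar\lambda_\nu$ be the rescaled semicircle quantiles. Put $\hat\nu=\min(\nu,N+1-\nu)$ and $r_\nu=\sqrt N(N/\hat\nu)^{1/3}$. Then
$$\bar\lambda_{\nu+1}-\bar\lambda_\nu\asymp r_\nu,\qquad \sum_\nu r_\nu\le CN^{3/2},\qquad \sum_\nu r_\nu^2\le CN^2.$$

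We use Theorems 2.1 and 2.2 of Erdős, Yau and Yin [2]. These apply, after multiplication by a scalar, to (3) and its minors, uniformly in $t$. They state that, with overwhelming probability, the eigenvalues are rigid and the resolvent entries are bounded at height $\varphi/N$ in the original units. In our units this gives
$$|\lambda_\nu-\bar\lambda_\nu|\le\varphi r_\nu,\qquad \|u_\nu\|_\infty^2\le\varphi/N\qquad\text{for all }\nu.\tag{4}$$
Since $|\bar\lambda_\nu-\bar\lambda_\mu|\ge c|\nu-\mu|^{2/3}r_\nu$, it follows that
$$|\lambda_\nu-\lambda_\mu|\ge\tfrac12|\bar\lambda_\nu-\bar\lambda_\mu|\ge c\sqrt N\,|\nu-\mu|\qquad\text{if }|\nu-\mu|\ge\varphi^2.\tag{5}$$

Call a Bernoulli matrix $H$ *typical* if (4) holds for every $H+s\delta_e$ with $0\le s\le1$, in any eigenbasis. This too has overwhelming probability, after enlarging $C_0$. Indeed, by the resolvent identity the resolvent bound survives a change of order $N^{-1/2}$ in one entry of $B$. The eigenvectors thus stay delocalised along each segment, and the eigenvalues of $H$ move by $\lesssim1$.

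The next three lemmas are proved in the appendices.

**Lemma 1.** *Uniformly in $t\ge0$, $\nu$ and $y>0$,*
$$\mathbb P\big(x_{\nu+1}(t)-x_\nu(t)\le y\sqrt N\big)\lesssim y+N^{-1/2}.$$
*If $n_i$ counts the points of $x(t)$ in $[i\sqrt N,(i+1)\sqrt N)$, then $\mathbb E\sum_in_i^3\le CN(\log\varphi)^2$.*

**Lemma 2.** *For $T\ge N$, $1<\tau<2$ and $k\ge1$,*
$$\frac1{NT}\int_0^T\sum_\nu\mathbb E\,(x_{\nu+k}-x_\nu)^{-\tau}\,dt\le C_\tau\frac{(\log\varphi)^2}{(k\sqrt N)^{\tau}},\tag{6}$$
$$\frac1{NT}\int_0^T\sum_\nu\mathbb E\,|b_\nu(x)|\,dt\le C\frac{(\log\varphi)^3}{\sqrt N}.\tag{7}$$

**Lemma 3.** *There is $c_0\in(0,\frac12)$ such that, with probability at least $1-N^{-c_0}$, a uniform $H$ is typical and*
$$|v_e|^2\le\tfrac32N,\qquad |\langle v_e,v_{e'}\rangle|\le N^{1-c_0}$$
*for all distinct off-diagonal flips $e,e'$.*

We call such matrices *regular*.

## 3. The entropic obstruction

*Proof of Theorem 1.* Let $\mathcal G$ consist of the labels for which
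$$\frac1T\int_0^T\mathbb E|b_\nu(x)|\,dt\le N^{-1/2}(\log N)^{1/4}.$$
By (7), all but $o(N)$ labels belong to $\mathcal G$, and the same bound holds on average over all labels.

Put $s=\lfloor n/(25\log N)\rfloor$ and $\Delta_jf=f(j+s)-f(j)$. The sums below run over $0\le j\le T-s$ and $\nu\in\Gamma$.

Condition on $B_0$ and fix a sequence of moves. Let $\theta_{j\nu}\in\{\pm1\}$ be the sign of $\Delta_j\lambda_\nu$, chosen arbitrarily at zero. Then
$$|\Delta_jw_\nu-\Delta_j\lambda_\nu|\ge\tfrac12\big(|\Delta_jw_\nu|-\theta_{j\nu}\Delta_jw_\nu\big).$$
The sum $\sum\theta_{j\nu}\Delta_jw_\nu$ is a centred Gaussian of variance at most $nTs^2$. It exceeds $2sT\sqrt{n\log N}$ with probability at most $N^{-2T}$, and there are only $m^T\le(0.6N^2)^T$ sequences. Hence, with probability $1-o(1)$, all sequences satisfy
$$\sum\theta_{j\nu}\Delta_jw_\nu\le2sT\sqrt{n\log N}\le0.4\,nT\sqrt s .$$
On the other hand, Chebyshev's inequality gives $\sum|\Delta_jw_\nu|=(\sqrt{2/\pi}+o(1))\,nT\sqrt s$ in probability. The drift is negligible, because
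$$\mathbb E\sum|\Delta_jx_\nu-\Delta_jw_\nu|\le s\,nT\,N^{-1/2}(\log N)^{1/4}\le nT\sqrt s\,(\log N)^{-1/4}.$$
With probability $1-o(1)$, every sequence therefore obeys
$$2\sum_{j=1}^T\sum_{\nu\in\Gamma}|x_\nu(j)-\lambda_\nu(H_j)|\ \ge\ \sum|\Delta_jx_\nu-\Delta_j\lambda_\nu|\ \ge\ 0.19\,nT\sqrt s .$$
Now use $s\ge n/(50\log N)$, and multiply by $\kappa$ to return to the original units. The resulting constant is $0.095\cdot4/\sqrt{50}>1/20$. ∎

## 4. Coupling the walk to Dyson's process

Set
$$\sigma^2=\frac{8N}{\log N}.$$
We shall keep $x-\lambda$ close to a Gaussian vector $\xi$, of covariance $\sigma^2I$, which is independent of the history of the walk. This requires an analysis of one step to first and second order.

### 4.1. Linear terms

Let $H$ be regular. Put $\hat v_e=v_e$ for off-diagonal flips and $\hat v_e=0$ for the other moves. Define
$$a_e=\hat v_e-\mathbb E_e\hat v_e,\qquad f_e=v_e+\tfrac2m\lambda-a_e .$$
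By (2), $f_e$ is the centred version of $v_e-\hat v_e$. Diagonal flips have probability at most $2/N$, and $|v_e|\lesssim\sqrt N$. Hence
$$\mathbb E_e|f_e|\lesssim N^{-1/2},\qquad \mathbb E_e|f_e|^2\lesssim1.\tag{8}$$
Also $|\lambda|^2=\operatorname{Tr}H^2\le m^2/4$, so $|\mathbb E_e\hat v_e|\le2$. Writing $\Sigma=\mathbb E_ea_ea_e^{\mathsf T}$, we conclude that
$$|a_e|^2\le2N,\qquad |\langle a_e,a_{e'}\rangle|\le2N^{1-c_0}\ \ (e\ne e'),\qquad I-\Sigma\succeq0,\qquad \operatorname{Tr}(I-\Sigma)\lesssim1.$$

**Lemma 4.** *Let $e$ be uniform, let $\xi'\sim\mathcal N(0,\sigma^2I)$ be independent of $e$, and put $Y'=a_e+\xi'$. Then $Y'$ can be coupled to $Y\sim Q:=\mathcal N(0,(\sigma^2+1)I)$ so that*
$$\mathbb E|Y-Y'|^2\lesssim N^{-c_0}.$$
*Moreover, every real function $\phi$ of the move satisfies*
$$\mathbb E\,\big|\mathbb E[\phi(e)\mid Y']-\mathbb E_e\phi\big|\lesssim N^{-1/4}\max|\phi|.$$

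*Proof.* Let $\Lambda_e$ be the density of $\mathcal N(a_e,\sigma^2I)$ with respect to $Q$, and put $\rho=1/(\sigma^2+1)$. A Gaussian integration gives
$$K_{ee'}:=\int\Lambda_e\Lambda_{e'}\,dQ=(1-\rho^2)^{-N/2}\exp\frac{2\rho\langle a_e,a_{e'}\rangle-\rho^2(|a_e|^2+|a_{e'}|^2)}{2(1-\rho^2)} .$$
Thus $\log K=U+V+O(N\rho^3)$, where
$$U=\rho\langle a_e,a_{e'}\rangle,\qquad V=\tfrac12\rho^2\big(N-|a_e|^2-|a_{e'}|^2\big)\lesssim N^{-1}.$$
Take $e,e'$ independent and uniform. Then $\mathbb EU=0$ and $\mathbb EU^2=\rho^2\operatorname{Tr}\Sigma^2\lesssim N^{-1}$.

If $e\ne e'$, then $U\lesssim N^{-c_0}$. The event $e=e'$ has probability $1/m$, and on it $K\le2N^{1/4}$ by the choice of $\sigma$. Expanding the exponential, we find
$$\mathbb EK-1-\mathbb E\big(U+V+\tfrac12U^2\big)\lesssim N^{-1-c_0},\qquad \mathbb E(K-1)^2\lesssim N^{-1}.$$
The leading terms cancel:
$$\mathbb E\big(U+V+\tfrac12U^2\big)=\tfrac12\rho^2\operatorname{Tr}(I-\Sigma)^2\lesssim N^{-2}.$$

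Now $\mathbb EK-1$ is the chi-squared divergence of $Y'$ from $Q$, and so it bounds the relative entropy. Talagrand's inequality [13] states that the squared quadratic transport distance from $Q$ is at most $2(\sigma^2+1)$ times the relative entropy. This proves the first claim.

For the second claim, centre $\phi$. The quantity to be bounded is
$$\int|\mathbb E_e\phi(e)\Lambda_e|\,dQ\le\big(\mathbb E\,\phi(e)\phi(e')(K_{ee'}-1)\big)^{1/2}\le\|\phi\|_2\,\|K-1\|_2^{1/2}.\qquad∎$$

### 4.2. Quadratic terms

Perturbation theory is singular at small gaps, but the singular terms turn out to have a favourable sign. For $\nu>\mu$ and an increasing vector $x$, put
$$A_{\nu\mu}=\max(\lambda_\nu-\lambda_\mu,\sigma),\qquad \omega_{\nu\mu}=1-\frac{x_\nu-x_\mu}{A_{\nu\mu}}.$$
Suppose that $H$ is typical and that $|x_\nu-\bar\lambda_\nu|\le\varphi r_\nu$ for all $\nu$. Then (4) and (5) give
$$\frac1{A_{\nu\mu}}\lesssim\frac1{\sqrt N\,|\nu-\mu|},\qquad \omega_{\nu\mu}\lesssim\bar\omega_{\nu\mu}:=\frac{r_\nu+r_\mu}{\sqrt N\,|\nu-\mu|}.\tag{9}$$
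The matrix with off-diagonal entries $1/|\nu-\mu|$ has norm $O(\log N)$. By Cauchy–Schwarz, any set $S$ of labels therefore satisfies
$$\sum_{\nu\in S}\sum_{\mu\ne\nu}\bar\omega_{\nu\mu}\lesssim\sqrt{N|S|}.\tag{10}$$

**Lemma 5.** *Under these assumptions, let $S$ be the set of $\nu$ for which $\lambda_\nu$ is within $N^{1/4}$ of another eigenvalue. For every move $e$,*
$$|x-\lambda(H+\delta_e)|^2\le|x-\lambda-v_e|^2+2\sum_{\nu>\mu}\omega_{\nu\mu}(\delta_e^{\nu\mu})^2+\varphi^C\big(N^{3/4}+\sqrt{N|S|}\big).$$

*Proof.* Let $\Phi(s)=|x-\lambda(H+s\delta_e)|^2$. An argument $s$ will indicate evaluation at $H+s\delta_e$.

Since $x$ is increasing,
$$\langle x,\lambda(M)\rangle=\max_{O\text{ orthogonal}}\operatorname{Tr}\big(MO\operatorname{diag}(x)O^{\mathsf T}\big)$$
is convex in $M$. So $\Phi$ is a quadratic polynomial plus a concave function. It is piecewise analytic, any jumps of $\Phi'$ are negative, and $\Phi'(0+)\le-2\langle x-\lambda,v_e\rangle$.

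Away from finitely many values of $s$, second-order perturbation theory gives
$$\Phi''(s)=2\sum_\nu\delta_e^{\nu\nu}(s)^2+4\sum_{\nu>\mu}\Big(1-\frac{x_\nu-x_\mu}{\lambda_\nu(s)-\lambda_\mu(s)}\Big)\delta_e^{\nu\mu}(s)^2 .$$
For identically equal eigenvalues, $\delta_e^{\nu\mu}(s)=0$ and the term is absent. Replacing the bracket by $\omega_{\nu\mu}(s)$ can only increase the right-hand side.

It remains to freeze the coefficients at $s=0$. By (4), $\delta_e^{\nu\mu}(s)\lesssim1$. The eigenvalues thus move by $\lesssim1$, and (9) gives $\omega_{\nu\mu}(s)-\omega_{\nu\mu}\lesssim N^{-1/2}\bar\omega_{\nu\mu}$. For $\nu\notin S$, (4) and (5) give
$$\partial_su_\nu(p)=\sum_{\mu\ne\nu}\frac{\delta_e^{\nu\mu}(s)\,u_\mu(p)}{\lambda_\nu(s)-\lambda_\mu(s)}\lesssim N^{-3/4}.$$
Hence $\delta_e^{\nu\mu}(s)-\delta_e^{\nu\mu}\lesssim N^{-1/4}$ whenever $\nu,\mu\notin S$. By (10), these labels contribute an error $\lesssim N^{3/4}$, and the terms with a label in $S$ contribute $\lesssim\sqrt{N|S|}$. Integrating against $(1-s)\,ds$ completes the proof. ∎

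### 4.3. The construction

Take $H_0$, $w$ and $\xi_0\sim\mathcal N(0,\sigma^2I)$ independent, and solve for $x$. Given $(H_j,\xi_j)$, let $\iota$ be $1$ if $H_j$ is regular and $0$ otherwise. Put
$$Y=\xi_j+\iota\,\big(w(j+1)-w(j)\big).$$
The next move is chosen as follows, using fresh randomness.

- If $\iota=1$, sample $Y'$ given $Y$ according to the coupling in Lemma 4. Then sample $e$ from its conditional law given $Y'$.
- If $\iota=0$, choose $e$ uniformly and put $Y'=Y$ and $a_e=0$. Define $f_e$ by the same formula as before.

In both cases set $H_{j+1}=H_j+\delta_e$ and $\xi_{j+1}=Y'-a_e$.

Suppose that $\xi_j\sim\mathcal N(0,\sigma^2I)$ is independent of the history of the walk up to time $j$. Given that history, $Y$ has law $Q$ when $\iota=1$. In either case, therefore, $e$ is conditionally uniform and $\xi_{j+1}$ is an independent $\mathcal N(0,\sigma^2I)$ vector.

By induction, $(H_j)$ is exactly the random walk, and each $\xi_j$ is independent of its history up to time $j$. In particular each $H_j$ is uniform, so $\mathbb P(\iota=0)\le N^{-c_0}$.

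### 4.4. Error estimates

*Proof of Theorem 2.* We estimate the growth of $\mathbb E|z_j|^2$, where
$$z_j=x(j)-\lambda(H_j)-\xi_j .$$
Fix $j<T$, and write $\lambda=\lambda(H_j)$ and $x'=x(j+1)$. For $j\le t\le j+1$ put
$$\Xi(t)=\xi_j+\iota\,\big(w(t)-w(j)\big),\qquad z(t)=x(t)-\lambda-\Xi(t).$$
Let $z^*=x'-\lambda-Y$ be the final value of $z(t)$. By (4), both $|z(t)|$ and $|x(t)-\lambda|$ are $\lesssim N$ with overwhelming probability.

*The diffusion.* We have $dz=b\,dt+(1-\iota)\,dw$. Itô's formula, with integrability supplied by (6), gives
$$\mathbb E|z^*|^2-\mathbb E|z_j|^2=\int_j^{j+1}\mathbb E\Big[\sum_{\nu>\mu}\frac{z_\nu-z_\mu}{x_\nu-x_\mu}-\frac4m\langle z,x\rangle\Big]dt+N\,\mathbb P(\iota=0).\tag{11}$$

*The linear part of the move.* By construction,
$$x'-\lambda-v_e-\xi_{j+1}=z^*+(Y-Y')+\tfrac2m\lambda-f_e .$$
On $\{\iota=1\}$ we use Lemma 4 and (8). On $\{\iota=0\}$, the vector $f_e$ is centred given everything sampled earlier, and $\mathbb E_e|f_e|^2\le N$. Since also $|\frac2m\lambda|\le1$, we obtain
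$$\mathbb E|x'-\lambda-v_e-\xi_{j+1}|^2\le\mathbb E|z^*|^2+\tfrac4m\mathbb E\langle z^*,\lambda\rangle+N^{1-c}.\tag{12}$$

*The nonlinear part of the move.* The vector $\xi_{j+1}$ is centred and independent of $(H_j,e)$. It is therefore orthogonal in expectation to $\lambda(H_{j+1})-\lambda-v_e$, and
$$\mathbb E|z_{j+1}|^2-\mathbb E|x'-\lambda-v_e-\xi_{j+1}|^2=\mathbb E|x'-\lambda(H_{j+1})|^2-\mathbb E|x'-\lambda-v_e|^2 .$$
Apply Lemma 5 with $x=x'$. Lemma 1 at $t=0$ gives $\mathbb E|S|\lesssim N^{3/4}$, so the remainder has expectation $\lesssim N^{7/8}$.

Next, condition on everything sampled before $e$, including $x'$. The conditional law of $e$ depends only on $(H_j,Y')$. By (2), Lemma 4, (9) and (10), replacing each $(\delta_e^{\nu\mu})^2$ by $\frac12$ costs $\lesssim N^{3/4}$. Thus
$$\mathbb E|z_{j+1}|^2\le\mathbb E|x'-\lambda-v_e-\xi_{j+1}|^2+\mathbb E\sum_{\nu>\mu}\Big(1-\frac{x'_\nu-x'_\mu}{A_{\nu\mu}}\Big)+N^{1-c}.\tag{13}$$

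*Collecting terms.* Add (11)–(13). The terms containing $1/m$ combine, under the time integral, into
$$\tfrac4m\langle z^*-z(t),\lambda\rangle-\tfrac4m\langle z(t),x(t)-\lambda\rangle .$$
The second of these is $\lesssim1$. For the first we use $\frac4m\lambda_\nu\lesssim N^{-1/2}$. We also replace $x'$ by $x(t)$ in the sum in (13), using $\sum_{\mu\neq\nu}1/A_{\nu\mu}\lesssim N^{-1/2}$. Together these steps cost
$$\lesssim N^{-1/2}\Big(N+\int_j^{j+1}\sum_\nu\mathbb E|b_\nu|\,dt\Big).$$
By (7), the total over $j<T$ is $\lesssim TN^{1/2}$.

Finally, $\Xi(t)$ is centred given $H_j$, so we may add $\mathbb E\sum_{\nu>\mu}(\Xi_\nu-\Xi_\mu)/A_{\nu\mu}=0$. For each pair $\nu>\mu$, abbreviate
$$g=x_\nu(t)-x_\mu(t),\qquad h=\lambda_\nu-\lambda_\mu,\qquad A=A_{\nu\mu},\qquad \zeta=\Xi_\nu-\Xi_\mu.$$
Since $z_0=-\xi_0$, we arrive at
$$\mathbb E|z_j|^2\le N\sigma^2+\int_0^j\mathbb E\sum_{\nu>\mu}R_{\nu\mu}\,dt+CTN^{1-c}\qquad(j\le T),\tag{14}$$
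where
$$R=\frac{g-h-\zeta}g+1-\frac gA+\frac\zeta A=\frac{A-h}g+\frac{(g-A)\big(\zeta-(g-A)\big)}{gA}.$$

*Bounding $R$.* Put $\theta=1+|\zeta|/\sigma$. We claim that, for $1<\tau<2$,
$$R\le C\theta^3(\sigma/g)^\tau.\tag{15}$$
The first term of $R$ is at most $\sigma/g$, and the second is at most $\zeta^2/(4gA)$. There are three cases.

1. If $g\le4\sigma\theta$, then $A\ge\sigma$ gives $R\le2\theta^2\sigma/g\le C\theta^3(\sigma/g)^\tau$.
2. If $g>4\sigma\theta$ and $A\ge g/2$, then $A=h$. So $R\le\zeta^2/(2g^2)\le\theta^2(\sigma/g)^\tau$.
3. If $g>4\sigma\theta$ and $A<g/2$, then $|\zeta|\le g/4$. So $R\le\sigma/g-g/(8A)\le0$.

This proves (15).

Given the current matrix, $\Xi(t)$ is a centred Gaussian vector whose coordinates have variance at most $\sigma^2+1$. All moments of $\theta$ are therefore bounded. Apply Hölder's inequality, and use (6) with an exponent between $\tau$ and $2$. Summing over $k=\nu-\mu$ gives
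$$\int_0^T\mathbb E\sum_{\nu>\mu}\theta^3(\sigma/g)^\tau\,dt\le C_\tau NT(\log\varphi)^2\Big(\frac\sigma{\sqrt N}\Big)^\tau\sum_{k\ge1}k^{-\tau}.$$

We may assume $\varepsilon<1$ and take $\tau=2-\varepsilon$. Since $\sigma^2\le8T/\log N$, (14) yields
$$\mathbb E|x(j)-\lambda(H_j)|^2\le2\,\mathbb E|z_j|^2+2N\sigma^2\le C_\varepsilon NT(\log N)^{-1+\varepsilon}.$$
Multiplying by $\kappa^2/N\le16N^{-4}$ proves the theorem. ∎

## 5. Conclusions

Over order $N$ steps, the spectrum of the sign-flip walk can follow Dyson's process more closely than the level spacing. The optimal gain is $(\log N)^{1/2+o(1)}$. The two bounds meet because they measure the same quantity: there are about $N^2/2$ moves, and their spectral displacements are nearly orthogonal. No refinement of the expansion in [4] can give a pathwise approximation of the whole spectrum that gains a power of $N$.

Several questions remain. For $n=N^\gamma$ with $\gamma<1$ we have proved only the lower bound, and it concerns trajectories rather than the individual observables of [4]. For $T\ge N\log N$, Theorem 2 no longer gives an error below the level spacing, although Theorem 1 does not rule one out. We have not treated the antisymmetric and Wishart ensembles.

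## Appendix A. Gaps and drift

### A.1. Proof of Lemma 1

We follow the minor arguments of [14, 15]. Delete row and column $p$ from the matrix (3). The deleted column, without its diagonal entry, is $\sqrt{m/8}\,\zeta$. Here $\zeta$ has independent, centred, uniformly sub-Gaussian entries of unit variance.

Let $\Pi$ project onto the eigenvectors of the minor with labels $\nu,\dots,\nu+k-1$. It is independent of $\zeta$. The eigenvalue equation and interlacing give
$$\sqrt{m/8}\ |u_\nu(p)|\,|\Pi\zeta|\le x_{\nu+k}-x_\nu .$$
Under (4), at least $N/(2\varphi)$ values of $p$ have $u_\nu(p)^2\ge1/(2N)$. Averaging over $p$, we obtain
$$\mathbb P\big(x_{\nu+k}-x_\nu\le y\sqrt N\big)\le2\varphi\,\mathbb P\big(|\Pi\zeta|\le6y\big)+O(N^{-D}).$$
For $k=1$, the Berry–Esseen theorem and (4) for the minor give the first claim.

For $y=1$ and $k\ge72$, the Hanson–Wright inequality [16] gives $\mathbb P(|\Pi\zeta|^2\le k/2)\le2e^{-ck}$. Since $\sum_{k<n}k(n-k)=(n^3-n)/6$, we have
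$$\sum_in_i^3\le N+6\sum_kk\,\#\{\nu:x_{\nu+k}-x_\nu\le\sqrt N\}.$$
The expectation is at most $CN+CN\sum_kk\min(1,\varphi e^{-ck})\le CN(\log\varphi)^2$. ∎

### A.2. Proof of Lemma 2

Put $L=\sqrt N$ and $\beta=2-\tau$. Choose a nondecreasing function $\psi_1$, smooth on $(0,\infty)$, equal to $g^\beta-2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\psi(g)=L^\beta\psi_1(g/L),\qquad \Psi=\sum_{\nu>\mu}\psi(x_\nu-x_\mu).$$
Then $-CL^\beta\sum_in_i^2\le\Psi\le0$. The generator $\mathcal L$ of $x$, applied to $\Psi$, produces pair terms and triple terms.

A pair at distance $g$ contributes $\psi''+\psi'/g-\frac2mg\psi'$. This is at least
$$\beta^2g^{-\tau}1_{g\le L}-CL^{-\tau}1_{g\le2L}.$$

A triple with consecutive gaps $y\le y'$, in either order, contributes
$$\frac{F(y+y')-F(y)-F(y')}{2yy'(y+y')},\qquad F(g)=g^2\psi'(g).$$
If $y+y'\le L$, this is nonnegative, because $g^{1+\beta}$ is superadditive. Otherwise $y'>L/2$. The function $F$ is $CL^\beta$-Lipschitz and vanishes at $0$ and on $[2L,\infty)$. The contribution is then at least $-CL^\beta(L+y')^{-2}1_{y\le2L}$.

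Sum these bounds over the intervals of Lemma 1, using $n_i^2n_{i'}\le n_i^3+n_{i'}^3$. This gives
$$\mathcal L\Psi\ge\beta^2\sum_{\nu>\mu}(x_\nu-x_\mu)^{-\tau}1_{x_\nu-x_\mu\le L}-CL^{-\tau}\sum_in_i^3 .$$
Apply Itô's formula from a positive time, stopped before any gap becomes small. Then remove the stopping and let the initial time tend to zero. By Lemma 1,
$$\int_0^T\sum_\nu\mathbb E(x_{\nu+1}-x_\nu)^{-\tau}\,dt\le C_\tau\,(L^\beta+TL^{-\tau})\,N(\log\varphi)^2 .$$
Since $L^\beta=NL^{-\tau}\le TL^{-\tau}$, this is (6) for $k=1$. The general case follows from Jensen's inequality,
$$(x_{\nu+k}-x_\nu)^{-\tau}\le k^{-\tau-1}\sum_{i=\nu}^{\nu+k-1}(x_{i+1}-x_i)^{-\tau}.$$

We turn to (7). The linear part of $b_\nu$ has mean absolute value $O(N^{-1/2})$. By (6) and Hölder's inequality, the terms with $|\nu-\mu|\le\varphi^2$ contribute $O(N^{-1/2}(\log\varphi)^3)$. For the same reason, the event on which (4) fails is negligible.

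In the remaining terms, replace $x$ by $\bar\lambda$. By (4) and (5), the cost averaged over $\nu$ is at most
$$\frac CN\sum_{|\nu-\mu|>\varphi^2}\frac{\varphi(r_\nu+r_\mu)}{N(\nu-\mu)^2}\le CN^{-1/2}.$$
For $k\le\hat\nu/2$, the semicircle quantiles satisfy $|\bar\lambda_{\nu+k}+\bar\lambda_{\nu-k}-2\bar\lambda_\nu|\le Ck^2r_\nu/\hat\nu$. The two terms $\mu=\nu\pm k$ therefore sum to $O(1/(r_\nu\hat\nu))$. Each term with $k>\hat\nu/2$ is $O(1/(k\sqrt N))$.

The deterministic sum is thus $O(N^{-1/2}\log(2N/\hat\nu))$, whose average over $\nu$ is $O(N^{-1/2})$. ∎

## Appendix B. Near orthogonality of the steps

We prove Lemma 3, working in the original units of $B$. For $p\ne q$ and $p'\ne q'$,
$$\langle v_{pq},v_{p'q'}\rangle=\pm\frac{2m}N\,X_{pqp'q'},\qquad X_{pqp'q'}=N\sum_\nu u_\nu(p)u_\nu(q)u_\nu(p')u_\nu(q').$$
As $2m/N=N+O(1)$, it suffices to show that, with probability at least $1-N^{-c}$, we have
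$$X_{pqpq}\le1+o(1),\qquad |X_{pqp'q'}|\le N^{-c}\quad\text{whenever }\{p,q\}\ne\{p',q'\}.$$

*Smoothing.* Put $\epsilon=1/20$, $\eta=N^{-1-\epsilon}$ and $G=G(y)=(B-y-i\eta)^{-1}$. Define
$$\tilde X_{pqp'q'}=\frac{2N\eta}\pi\int_{-3}^3\operatorname{Im}G_{pq}\,\operatorname{Im}G_{p'q'}\,dy .$$
Integrating over the whole line instead would give
$$N\sum_{\nu,\mu}\frac{4\eta^2}{(\lambda_\nu-\lambda_\mu)^2+4\eta^2}\,u_\nu(p)u_\nu(q)u_\mu(p')u_\mu(q').$$
For a typical matrix, therefore, all choices of indices satisfy
$$X-\tilde X\lesssim N\eta^3+\frac1N\sum_{\nu\ne\mu}\frac{\eta^2}{(\lambda_\nu-\lambda_\mu)^2+\eta^2}.$$
The right-hand side has expectation $\lesssim N^{-\epsilon}$. This follows from Lemma 1 for $|\nu-\mu|\le\varphi^2$, and from (5) for the other pairs. By Markov's inequality, $\max|X-\tilde X|\le N^{-c}$ with probability at least $1-N^{-c}$.

*Concentration in one or two rows.* Fix a row $r$, and let $\partial_k$ denote differentiation in $\chi_{rk}$. Then $\partial_kG=-N^{-1/2}GE_{rk}G$.

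For a typical matrix, (4) and (5) give $G_{ab}\lesssim N^\epsilon$ along every flip segment. Hence $\partial_k^2\tilde X\lesssim N^{-1+3\epsilon}$ on these segments.

The first derivative is a sum of four terms of the form
$$O(N^{1/2}\eta)\,\operatorname{Im}\int_{-3}^3F(y)\,G_{ka}(y)\,dy,$$
where $F\lesssim N^{2\epsilon}$, and neither $F$ nor $a$ depends on $k$. Orthogonality of the eigenvectors gives
$$\sum_k\Big|\int_{-3}^3F\,G_{ka}\,dy\Big|^2=\sum_\nu u_\nu(a)^2\,\Big|\int_{-3}^3\frac{F(y)\,dy}{\lambda_\nu-y-i\eta}\Big|^2\lesssim N^{4\epsilon}.$$
Thus $\sum_k|\partial_k\tilde X|^2\lesssim N^{-1+2\epsilon}$.

Let $W$ be the sum of the squared changes in $\tilde X$ under the single flips in one or two prescribed rows. By Taylor's formula, $W\lesssim N^{-1+6\epsilon}$ for typical matrices, so $W\le N^{-2/3}$. For all matrices, $W\le N^C$.

A function $f$ of independent signs satisfies
$$\|f-\mathbb Ef\|_\ell\le C_\ell\,\|W_f^{1/2}\|_\ell\qquad(\ell\ge2),$$
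where $W_f$ is its sum of squared changes under single flips [17]. Apply this conditionally on the signs outside the prescribed rows. With overwhelming probability, $\tilde X$ is then within $N^{-1/4}$ of its conditional mean. A union bound makes this hold for all indices and all choices of rows.

*The conditional means.* If $\{p,q\}\ne\{p',q'\}$, some index $r$ occurs exactly once among the four. Conjugating $B$ by $I-2|r\rangle\langle r|$ preserves its law, fixes all signs outside row $r$, and reverses the sign of $\tilde X$. The conditional mean is therefore zero, and $|X_{pqp'q'}|\le N^{-c}$.

For $q,q'\ne p$, exchanging the labels $q$ and $q'$ preserves the law and fixes all signs outside these two rows. So $\tilde X_{pqpq}$ and $\tilde X_{pq'pq'}$ have the same conditional mean. For fixed $p$, the numbers $X_{pqpq}$ with $q\ne p$ therefore agree to within $o(1)$. Their sum is at most $N$, so each is at most $1+o(1)$. ∎
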